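# Which Reserves Backfire? Precedence Orders and High Competitiveness in Large Exam-Based Markets with I.I.D. Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reserving seats for disadvantaged students can leave some of them worse off. Faenza, Gupta and Zhang showed that, in *highly competitive* markets, every disadvantaged student weakly prefers joint seat allocation (JSA), which fills general seats first, to minority reserve (MR), which fills reserved seats first. We study markets without this condition, and all orders of filling seats, in the following model. Schools rank students by one exam, and the share of disadvantaged students is nondecreasing down the ranking. Preference lists are i.i.d. from an *arbitrary* distribution, independently of score and group. Quotas are large, and all schools reserve the same fraction $\rho$ of their seats, at most the population share of disadvantaged students.

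We prove a dichotomy. Suppose reserved seats make up at least a $\rho$ fraction of every initial segment of the order, as in MR. Then the outcome is asymptotically that of one re-ranked merit list, which depends on neither preferences nor quotas, and a vanishing fraction of disadvantaged students is hurt. Every other order, scaled to the quotas, can backfire. There are then markets in which almost all disadvantaged students who would be admitted without reserves are strictly worse off, and fewer are admitted in total. JSA is such an order. We also find the sharp threshold for high competitiveness, and show that beyond it JSA backfires for some preferences and quotas.

## 1 Introduction

Many selective schools and colleges admit students by a single exam, and students from poor families are scarce at the top of the resulting ranking. A common remedy, used in New York City and in India, is to reserve a fixed percentage of the seats at every institution. This does not guarantee that the intended beneficiaries gain. An advantaged student who loses a seat at one school applies to another, where she may displace a disadvantaged student [13, 11].

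Faenza, Gupta and Zhang [9] examined this problem student by student, in a study of New York City's Discovery program. They compared the mechanism without reserves (BASE) with *minority reserve* (MR) and *joint seat allocation* (JSA), also called minimum-guarantee and over-and-above reserves. In general none of these dominates another for disadvantaged students. JSA does dominate MR when the market is *highly competitive*, meaning that MR gives disadvantaged students no more than the reserved number of seats at any school. The New York data satisfy this condition, and the authors recommend JSA.

The classical failures are small examples in which schools reserve very different shares of their seats. The guarantees in [9, 11] apply when the reserve is large enough at every school. Neither tells a policy maker whether one percentage, applied to many large schools, is safe when it binds at some schools and not at others. We show that the answer depends on the order in which seats are filled, and we identify the safe orders.

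### 1.1 Main results

We consider $N$ students ranked by one exam. A student at *position* $t\in[0,1]$, where $0$ is best, is disadvantaged with a probability that is nondecreasing in $t$. We write $G(t)$ for the expected fraction of all students who are disadvantaged and have position at most $t$. Preference lists are i.i.d., independent of position and group, and their distribution is unrestricted. Every school reserves the same fraction $\rho\le G(1)$ of its seats. A *large market* has fixed schools, with quotas proportional to $N$.

#### 1.1.1 Properties of mechanisms

**Question 1.** *Can a uniform minority reserve backfire in a large market?*

Call an order of seats *front-loaded* if at least $\rho k$ of its first $k$ seats are reserved, for every $k$. Under any front-loaded orders, the market asymptotically behaves like BASE run on one adjusted ranking. This ranking moves a disadvantaged student from position $t$ to
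$$\min\{t,\;G(t)/\rho\}$$
(Theorem 3.1). The formula involves neither preferences nor quotas. Hence introducing or raising such a reserve hurts only $O(\sqrt{N\log N})$ disadvantaged students (Corollary 3.2).

#### 1.1.2 Dominance across mechanisms

**Question 2.** *Which other orders are safe?*

None, among orders obtained by scaling a fixed pattern to each quota. For every pattern that is not front-loaded and every $\gamma>0$, there is a large market in which at least a $1-\gamma$ fraction of the disadvantaged students admitted by BASE are strictly worse off. In the same market, the number of disadvantaged students admitted falls by $\Omega(N)$ (Theorem 4.2).

At a single school, MR is the least generous order and JSA the most generous [6, 18]. In a market, the least generous order is safe, while the most generous can be worse than no reserve at all.

**Question 3.** *When is a market highly competitive, and is this condition needed?*

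Let $T<1$ be the position at which the last school fills under BASE. With high probability, the market is highly competitive if $G(T)<\rho T$, and is not if $G(T)>\rho T$ (Theorem 4.3). This holds for every preference distribution, provided that quotas grow faster than the logarithm of the number of schools.

Beyond this threshold the condition cannot be dispensed with. Whenever $G(T)>\rho T$, some preferences and quotas make JSA worse than both MR and BASE for $\Omega(N)$ disadvantaged students (Theorem 4.4). For $T\le 1/2$, we also find the exact worst-case guarantee of JSA (Theorem 4.5).

| | MR and other front-loaded orders | JSA |
|---|---|---|
| only $o(N)$ disadvantaged students worse off than under BASE | ✓ (Cor 3.2) | ✗ (Thm 4.4) |
| disadvantaged admissions fall by at most $o(N)$ | ✓ (Cor 3.2) | ✗ (Thm 4.4) |
| guaranteed effective position | $\min\{t,\,G(t)/\rho\}$ (Thm 3.1) | $\min\{t/(1-\rho),\,G(t)/\rho\}$ (Thm 4.5) |

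*Table 1. Guarantees over all large markets in our model.*

#### 1.1.3 Policy recommendation

Within this model, the recommendation of [9] can be tested with one number: the share of disadvantaged students among all those above the lowest admission cutoff. If this share is below $\rho$, then with high probability JSA dominates MR, and MR dominates BASE, for disadvantaged students. If it is above $\rho$, a policy maker who wants a guarantee for all preferences should keep reserved seats first and raise $\rho$.

### 1.2 Related literature

Kojima [13] showed that affirmative action can hurt its beneficiaries. Hafalir, Yenmez and Yildirim [11] introduced MR, and proved that it hurts no disadvantaged student if each school reserves at least as many seats as these students obtain there under BASE. Doğan [5] and Kitahara and Okumura [12] modify the mechanism so that a stronger policy is never Pareto worse for the group. We leave the mechanism unchanged and ask about individual students.

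Precedence orders were formalized by Kominers and Sönmez [14]. Dur, Kominers, Pathak and Sönmez [6] and Dur, Pathak and Sönmez [7] study their effect on the number of beneficiaries admitted. Noda and Yago [16] show that rejection chains can reverse the effect of a college's order on *its own* class, and that such reversals vanish in regular large markets. The reversals we find occur at *other* schools and do not vanish. Escobar and Huerta [8] study the effect of minority reserves on segregation and ranks in a stylized large market.

Our model contains the homogeneous markets with equal-variance normal scores of [9, Section 4.2]. Theorems 4.3 and 4.4 of that paper give sufficient conditions for high competitiveness with uniformly random lists, equal quotas, and more than $n\log n$ reserved seats at each of $n$ schools.

The closest positive result is due to Celis, Kumar, Vishnoi and Xu [3]. For arbitrary i.i.d. lists, they show that splitting every institution in proportion to the population nearly equalizes the groups' chances of obtaining a top choice. This corresponds to $\rho=G(1)$, where the groups occupy separate sets of seats. The case that matters for backfiring is the one in which they compete.

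Our cutoffs are those of the eating process of Bogomolnaia and Moulin [2], used as a large-market limit as in [4, 1]. Arguing from the first rejection is a standard device going back to [10].

### 1.3 Outline

Section 2 sets up the model. Section 3 answers Question 1, and Section 4 answers Questions 2 and 3. Section 5 illustrates the threshold for New York City. All proofs are in the appendix.

## 2 Model and Notations

### 2.1 Matchings and mechanisms

There are $N$ students, divided into disadvantaged students $S^m$ and advantaged students $S^M$. There are $n$ schools. School $c$ has quota $q_c\ge1$, and $q_{\min}$ is the smallest quota. Each student has a strict list of acceptable schools and, as in [9], cares about her school but not her type of seat. All schools use the same ranking, and "better" refers to this ranking.

A *precedence order* arranges the seats of a school in a sequence and labels each as general or reserved. The choice function $\mathcal C_c$ fills the seats in this order:

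- A general seat takes the best applicant not yet seated.
- A reserved seat takes the best disadvantaged applicant not yet seated. If there is none, it takes the best applicant not yet seated.

The mechanism is student-proposing deferred acceptance with these choice functions, and $\mu$ denotes its outcome. MR puts all reserved seats first, JSA puts them last, and BASE has none.

Let $A_c$ be the set of students who ever apply to $c$. These are the students who list $c$ and weakly prefer it to their assignment. The choice functions are substitutable and consistent, so $\mu(c)=\mathcal C_c(A_c)$ [14, 17]. The seat that a student *holds* is her seat in this choice.

One mechanism *dominates* another if every disadvantaged student weakly prefers it. A market is *highly competitive* if, under MR, no school admits more disadvantaged students than it has reserved seats. In every highly competitive market, JSA dominates MR [9, Theorem 4.2].

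### 2.2 Random markets

In a *random market*, students are drawn independently as follows.

a) The position $t_s$ of student $s$ is uniform on $[0,1]$, and smaller positions are better.

b) She is disadvantaged with probability $\alpha(t_s)$, where $\alpha$ is nondecreasing and $0<\alpha(t)<1$ for $0<t<1$.

c) Her list is drawn from a distribution $\pi$, independently of her position and group. Every school is listed with positive probability.

Condition b) is the monotone likelihood ratio property for the scores of the two groups. Let
$$G(t)=\int_0^t\alpha(u)\,du,\qquad H(t)=t-G(t).$$
Both functions are strictly increasing and 1-Lipschitz. Moreover, $G$ is convex and $H$ is concave. Unless stated otherwise, each school reserves exactly $\rho q_c$ seats, where $0<\rho\le G(1)$ is rational.

A *large market* is a sequence of random markets with $N\to\infty$, in which the schools, $\alpha$, $\pi$ and the ratios $q_c/N$ are fixed. We write w.h.p. for "with probability tending to one".

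A *pattern* is a word of some length $K$ in the letters "general" and "reserved", a fraction $\rho\in(0,1)$ of which are "reserved". A school follows the pattern by repeating each letter $q_c/K$ times. We consider only values of $N$ for which these numbers are integers. MR and JSA are patterns.

### 2.3 Cutoffs

Let $x$ be a positive vector indexed by schools. Let $p_c(u;x)$ be the probability that $c$ is the first school on a random list among the schools $c'$ with $x_{c'}\ge u$. Define
$$D_c(x)=\int_0^\infty p_c(u;x)\,du .$$
A change of variables gives $D(\kappa x)=\kappa D(x)$ for all $\kappa>0$.

The *cutoff vector* $\tau$ is the solution of $D_c(\tau)=q_c/N$ for all $c$. To construct it, let each list consume its first open school at a rate equal to its probability, and close $c$ when $q_c/N$ has been consumed. The closing times solve the equations. Any solution traces this same process, because $p_c(u;x)$ is nondecreasing in $u$ on $(0,x_c]$. Hence the solution is unique.

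The *depth* of the market is $T=\max_c\tau_c$. With complete lists, $T=\sum_c q_c/N$. The following is a standard type of estimate.

**Proposition 2.1.** *Let $\varepsilon\in(0,1)$. With probability at least $1-2n\exp(-\varepsilon^2q_{\min}/4)$, under BASE no school $c$ rejects a student with $t_s\le(1-\varepsilon)\tau_c$, and no school $c$ admits a student with $t_s>(1+\varepsilon)\tau_c$.*

## 3 Front-Loaded Mechanisms

A precedence order is *front-loaded* if at least $\rho k$ of its first $k$ seats are reserved, for every $k$. Examples are MR and, for $\rho=1/5$, the order that repeats one reserved seat followed by four general seats.

The *adjusted position* of a student is
$$
\lambda(s)=\begin{cases}\min\{t_s,\;G(t_s)/\rho\}& s\in S^m,\\[2pt] \max\{t_s,\;H(t_s)/(1-\rho)\}& s\in S^M.\end{cases}
$$

**Theorem 3.1.** *Consider a random market in which every school uses a front-loaded order, not necessarily the same one. Let $\varepsilon\in(0,1)$. With probability at least*
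$$1-16n\exp\!\big(-\varepsilon^2\rho^2(1-\rho)^2q_{\min}/450\big),$$
*both of the following hold:*

*(a) no school $c$ rejects a student with $\lambda(s)\le(1-\varepsilon)\tau_c$;*

*(b) no school $c$ admits a student with $\lambda(s)>(1+\varepsilon)\tau_c$.*

Thus the cutoffs stay where they are under BASE, and only the students move. The reason is that adjusted positions are again uniform, so $\tau$ still clears the market. In addition, every stretch of the adjusted ranking is at least a $\rho$ fraction disadvantaged. A school may draw its applicants very unevenly from the ranking, as other schools close. It meets its reserve whichever stretches it draws from.

Write $\lambda_\rho$ for the adjusted position under fraction $\rho$, and let $\lambda_0(s)=t_s$ correspond to BASE.

**Corollary 3.2.** *Let $0\le\rho<\rho'\le G(1)$, and implement both fractions with front-loaded orders. Suppose a disadvantaged student $s$ attends $c$ under $\rho$ and is worse off under $\rho'$. On the events of Proposition 2.1 and Theorem 3.1,*
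$$(1-\varepsilon)\tau_c<\lambda_{\rho'}(s)\le\lambda_\rho(s)\le(1+\varepsilon)\tau_c .$$
*In a large market, w.h.p. there are only $O(\sqrt{N\log N})$ such students.*

The guarantee weakens gradually when preferences depend on score and group.

**Proposition 3.3.** *Replace c) by the assumption that, given her position and group, a student draws each list with a probability within a factor $\kappa\ge1$ of its probability under $\pi$. Compute $\tau$ from $\pi$, and fix $\varepsilon\in(0,1)$. In a large market with front-loaded orders, w.h.p. every disadvantaged student $s$ who is worse off than at her BASE school $c$ satisfies*
$$(1-\varepsilon)\tau_c/\kappa<t_s\le\kappa(1+\varepsilon)\tau_c .$$

Neither the common fraction nor the monotonicity of $\alpha$ can simply be dropped. In the examples, positions are given up to $o(1)$.

**Example 3.4.** Let $\alpha=1/4$ on $[0,1/2]$ and $\alpha=3/4$ elsewhere. Half of the students list $(c_1,c_2)$ and half list only $c_2$. Both quotas are $0.1N$, so both cutoffs are $0.2$. Use MR with fraction $2/5$ at $c_1$ and $1/5$ at $c_2$. Then $c_1$ rejects advantaged students beyond $0.16$. By position $0.183$, school $c_2$ has enough applicants to fill both its quota and its reserve. Disadvantaged students in $(0.183,0.2)$ who list only $c_2$ lose their seats.

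Next let $\rho=1/2$ everywhere, with $\alpha=1/4$ on $(0.2,0.4)$ and $\alpha=3/4$ elsewhere. Half of the students list $(c_0,c_1,c_2)$ and half list only $c_2$. Quotas $(0.1,0.03,0.13)N$ give cutoffs $(0.2,0.26,0.26)$. Under MR, $c_1$ rejects advantaged students beyond $0.24$. Disadvantaged students in $(0.252,0.26)$ who list only $c_2$ lose their seats. △

## 4 Comparison of Mechanisms

### 4.1 Is any other order safe?

A pattern is *safe* if, in every large market with $G(1)\ge\rho$, w.h.p. only $o(N)$ disadvantaged students are worse off under it than under BASE. The next example shows how JSA can fail even when the two groups have identical score distributions.

**Example 4.1.** Let $\alpha\equiv1/2$ and $\rho=1/5$. Half of the students list $(c_1,c_2,c_3)$ and half list $(c_4,c_3)$. Seating students in order of position gives the following.

| | $c_1$ | $c_2$ | $c_3$ | $c_4$ |
|---|---|---|---|---|
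| $q_c/N$ | 0.08 | 0.02 | 0.01 | 0.11 |
| school fills under BASE and MR at | 0.160 | 0.200 | 0.220 | 0.220 |
| general seats fill under JSA at | 0.128 | 0.192 | 0.200 | 0.176 |
| reserved seats fill under JSA at | 0.192 | 0.208 | 0.216 | 0.264 |

Advantaged students displaced from $c_4$ take general seats at $c_3$. As a result, disadvantaged students in $(0.216,0.220)$ who have the first list are admitted under BASE and MR, but not under JSA. △

This effect can reach almost everyone, and it arises for every pattern not covered by Theorem 3.1.

**Theorem 4.2.** *A pattern is safe if and only if it is front-loaded. If it is not front-loaded, then for every $\gamma>0$ there is a large market in which w.h.p.:*

*(a) at least a $1-\gamma$ fraction of the disadvantaged students admitted by BASE are strictly worse off under the pattern;*

*(b) the pattern admits $\Omega(N)$ fewer disadvantaged students than BASE.*

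The construction uses a *ladder*: many small schools that most students rank in the same order. Along a ladder, every pattern behaves almost like MR. One larger school, where the pattern does give disadvantaged students extra seats, sends its displaced advantaged students to the top of the ladder. Almost everyone on the ladder then moves down.

### 4.2 Joint seat allocation vs minority reserve: the threshold for high competitiveness

Define
$$t^*=\max\{t\in[0,1]:G(t)\le\rho t\}.$$
Since $G(t)/t$ is nondecreasing, $G(T)>\rho T$ holds exactly when $T>t^*$.

**Theorem 4.3.** *Fix $\alpha$ and $\rho$. Consider any sequence of random markets with $q_{\min}/\log(n+1)\to\infty$ whose depths converge to $T\in(0,1)$.*

*(a) If $G(T)<\rho T$, then w.h.p. the market is highly competitive, JSA dominates MR, and MR dominates BASE.*

*(b) If $G(T)>\rho T$, then w.h.p. the market is not highly competitive.*

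In case (b), no condition on scores, depth and reserve fraction alone can restore the dominance of JSA.

**Theorem 4.4.** *Fix $\alpha$, $\rho$, a rational $T\in(0,1)$ with $G(T)>\rho T$, and $\gamma>0$. There is a large market of depth $T$ in which w.h.p.:*

*(a) all but at most $\gamma N$ of the disadvantaged students with positions in $[t^*,T]$ strictly prefer both BASE and MR to JSA;*

*(b) if $\alpha$ is not constant on $(t^*,T)$, JSA admits $\Omega(N)$ fewer disadvantaged students than either BASE or MR.*

We next determine how far a student can fall. For $s\in S^m$, let
$$\zeta(s)=\min\{t_s/(1-\rho),\;G(t_s)/\rho\}.$$

**Theorem 4.5.** *Fix $\alpha$, $\rho$ and $\varepsilon\in(0,1)$.*

*(a) In every large market and under any precedence orders, w.h.p. no school $c$ rejects a disadvantaged student with $\zeta(s)\le(1-\varepsilon)\tau_c$.*

*(b) For every rational $T\in(0,1/2]$, there is a large market with a list of positive probability that contains a school with cutoff $T$, and with the following property. W.h.p., JSA leaves unassigned every disadvantaged student who has this list and has $\zeta(s)\ge(1+\varepsilon)T$.*

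At a single school, JSA gives disadvantaged students their general seats *plus* the reserved seats. In a market, it guarantees a student only the *better* of what she would obtain from general seats alone and from reserved seats alone.

## 5 Application to NYC Specialized High Schools

We illustrate the threshold using only summary statistics from [9]. That paper reports 9,132 disadvantaged and 18,723 advantaged students. Their mean scores are 362.40 and 408.76, with standard deviations 83.13 and 92.53. About 5,100 offers are made in a typical year.

If scores are taken to be normal, $\alpha$ is increasing except in the bottom one percent of the ranking. Disadvantaged students make up about 15% of the top 5,100 students, and 20% of the top 9,700.

The model therefore predicts high competitiveness for a 20% reserve, as long as the last school fills before rank 9,700 or so. It predicts that a reserve below about 15% would not give a highly competitive market. This is a rough illustration. It does not show that JSA would backfire under the actual preferences of New York students.

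## 6 Conclusion and Discussion

In large exam-based markets with i.i.d. lists, monotone scores and a common reserve fraction, the safe patterns are exactly the front-loaded ones. They all produce asymptotically the same outcome. JSA dominates MR on one side of an explicit threshold, and can be worse than having no reserve on the other.

Three limitations remain. First, our positive results require preferences to be independent of score and group, or nearly so, and residential segregation may violate this. Second, the constructions for Theorems 4.2, 4.4 and 4.5 use incomplete lists, unequal quotas and many schools, although the number of schools does not grow with $N$. We do not know the worst case for a given small number of schools. Third, we do not treat the boundary case $G(T)=\rho T$.

## Appendix A. Missing Proofs

### A.1 Techniques

The following two facts hold for any precedence order and any set of applicants.

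**(S1)** Suppose applicant $s$ is not chosen. Then all seats are filled, the general seats hold students better than $s$, and every chosen student of her group is better than $s$. If $s$ is disadvantaged, all reserved seats hold disadvantaged students, so every chosen student is better than $s$.

**(S2)** Let $k$ be the last general seat that holds a disadvantaged student, and let $t$ be her position. Set $k=t=0$ if there is none. Then seats $1,\dots,k$ hold exactly the applicants with position at most $t$.

Fact (S1) holds because $s$ was available to every seat. For (S2), the student in seat $k$ was available to all earlier seats, so they took better students. She was also the best applicant remaining.

An *index* $z$ assigns a number to each student, or to each disadvantaged student, as a function of her position and group. For a vector $x$, the *demand set* $\mathrm{Dem}_c(z,x)$ consists of the indexed students $s$ for whom $c$ is the first listed school with $x_c\ge z(s)$.

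Suppose the students of a given group have index density $f$, as a fraction of the whole population. By c), the expected number of them in $\mathrm{Dem}_c(z,x)$ with index in a set $B$ is
$$N\int_B f(u)\,p_c(u;x)\,du. \tag{1}$$

**Lemma A.1.** *Fix an index $z$ and a vector $x$.*

*(a) Suppose some school $c$ rejects a student with $z(s)\le x_c$. Then there is such a rejection at which all current applicants to $c$ with index at most $x_c$ lie in $\mathrm{Dem}_c(z,x)$. If no such rejection occurs, then for every $c$, all members of $A_c$ with index at most $x_c$ lie in $\mathrm{Dem}_c(z,x)$.*

*(b) Suppose some school $c$ admits a student with $z(s)>x_c$. Then there is such a pair $(s,c)$ with $\mathrm{Dem}_c(z,x)\subseteq A_c$. If there is no such pair, this inclusion holds for every $c$.*

*Proof.* (a) Take the first round with such a rejection. An applicant to $c$ was rejected in earlier rounds by every school $c'$ that she prefers, so her index exceeds each such $x_{c'}$. The same reasoning applies if no such rejection occurs.

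(b) Take the pair with the smallest $z(s)$. A member of $\mathrm{Dem}_c(z,x)$ has a smaller index, so she is not in such a pair. Every school $c'$ that she prefers to $c$ has $x_{c'}$ below her index. Hence she is not assigned to any of them, and she lies in $A_c$. The same reasoning applies if there is no such pair. ∎

**Lemma A.2.** *Let $X$ be the set of students whose position, group and list lie in a fixed measurable set. Let $z$ be an index on $X$, let $\mathbb E|X|\le2q$, and let $0<\delta\le1$. With probability at least $1-4\exp(-\delta^2q/18)$, simultaneously for all $u$, the number of members of $X$ with index at most $u$ is within $\delta q$ of its mean.*

*Proof.* By Bernstein's inequality, $|X|$ is within $\delta q/2$ of its mean except with probability $2\exp(-\delta^2q/18)$. Condition on $|X|=k\le5q/2$. The indices are then i.i.d., with some distribution function $F$. By the Dvoretzky–Kiefer–Wolfowitz inequality [15], the counts are uniformly within $\delta q/2$ of $kF(u)$, except with probability $2\exp(-2(\delta q/2)^2/k)\le2\exp(-\delta^2q/5)$. Add the two errors. ∎

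Throughout, we write $x=(1-\varepsilon)\tau$ and $y=(1+\varepsilon)\tau$. Thus $ND(x)=(1-\varepsilon)q$ and $ND(y)=(1+\varepsilon)q$.

### A.2 From Sections 2 and 3

*Proof of Proposition 2.1.* Use positions as the index. By (1), $|\mathrm{Dem}_c(t,x)|$ has mean at most $(1-\varepsilon)q_c$. If $y_c\le1$, then $|\mathrm{Dem}_c(t,y)|$ has mean $(1+\varepsilon)q_c$. By Chernoff bounds, with the stated probability the first size is below $q_c$ for all $c$, and the second is above $q_c$ whenever $y_c\le1$.

A rejection as in Lemma A.1(a) would require $q_c$ better applicants, all in $\mathrm{Dem}_c(t,x)$. An admission as in Lemma A.1(b) would have $y_c<1$, and would pass over some of the more than $q_c$ better applicants in $\mathrm{Dem}_c(t,y)$. Both are impossible. ∎

*Proof of Theorem 3.1.* Write $\lambda^m(t)$ and $\lambda^M(t)$ for the adjusted position of a disadvantaged and an advantaged student at $t$. Both functions are strictly increasing, and $\lambda^m(t)\le t\le\lambda^M(t)$.

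Since $\rho\le G(1)$, we have $G(t^*)=\rho t^*$. On $[0,t^*]$, the two functions are $G/\rho$ and $H/(1-\rho)$, and each maps this interval onto itself. On $[t^*,1]$ both are the identity. Also, $\alpha(t)\ge G(t)/t>\rho$ for $t>t^*$. This gives two properties.

**(P1)** Adjusted positions are uniform on $[0,1]$. Given $\lambda(s)=u$, student $s$ is disadvantaged with probability at least $\rho$, and exactly $\rho$ if $u<t^*$.

**(P2)** For $u\ge t^*$, we have $\lambda(s)\le u$ if and only if $t_s\le u$.

Let $X_c=\mathrm{Dem}_c(\lambda,x)$ and $Y_c=\mathrm{Dem}_c(\lambda,y)$. Apply Lemma A.2 to the intersection of each of these sets with each group, taking $q=q_c$ and $\delta=\varepsilon\rho(1-\rho)/5$. With the stated probability, for all $c$ and $u$,
$$|X_c\cap\{\lambda\le u\}|+\frac{|X_c\cap S^M\cap\{\lambda>u\}|}{1-\rho}<q_c, \tag{2}$$
$$|X_c\cap S^m|<\rho q_c\quad\text{if }x_c\le t^*, \tag{3}$$
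$$|Y_c\cap\{\lambda\le u\}|+\frac{|Y_c\cap S^m\cap\{\lambda>u\}|}{\rho}>q_c\quad\text{if }y_c\le1, \tag{4}$$
$$|Y_c\cap S^M|>(1-\rho)q_c\quad\text{if }y_c\le t^*. \tag{5}$$

To see this, use (1) and (P1). The left sides of (2) and (3) have means at most $1-\varepsilon$ times the right sides. Those of (4) and (5) have means at least $1+\varepsilon$ times the right sides. The deviations are at most $4\delta q_c/(1-\rho)$, $\delta q_c$, $4\delta q_c/\rho$ and $\delta q_c$, respectively. Each is less than $\varepsilon$ times the right side.

Taking $u=1$ gives $|X_c|<q_c$, and $|Y_c|>q_c$ when $y_c\le1$.

*Part (a).* Suppose it fails. Take a rejection of $s$ by $c$ as in Lemma A.1(a).

Let $s$ be disadvantaged. By (S1), $c$ chooses $q_c$ better students, at least $\rho q_c$ of whom are disadvantaged. The disadvantaged ones lie in $X_c$, which contradicts (3) if $x_c\le t^*$. If $x_c>t^*$, all $q_c$ students lie in $X_c$ by (P2), which contradicts $|X_c|<q_c$.

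Let $s$ be advantaged. Take $k$ and $t$ from (S2), and set $u=\lambda^M(t)$. By (S1), $t<t_s$. The students in seats $1,\dots,k$ have adjusted positions at most $u<\lambda(s)$. Since the order is front-loaded, at least $(1-\rho)(q_c-k)$ later seats are general. They hold advantaged students with positions in $(t,t_s)$, hence with adjusted positions in $(u,\lambda(s))$. All these students lie in $X_c$. The left side of (2) is therefore at least $k+(q_c-k)$, a contradiction.

*Part (b).* Suppose it fails. Take $(s,c)$ as in Lemma A.1(b), so that $Y_c\subseteq A_c$ and $y_c<\lambda(s)\le1$.

Let $s$ be disadvantaged. By (S1), $c$ admits every disadvantaged member of $Y_c$. Take $k$ and $t$ from (S2) for the applicant set $A_c$, and set $u=\lambda^M(t)$. The members of $Y_c$ contribute to the left side of (4) as follows.

- At most $k$ of them have position at most $t$. Each contributes $1$.
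- The other advantaged members contribute $0$.
- The other disadvantaged members hold reserved seats after seat $k$. There are at most $\rho(q_c-k)$ such seats, and each member contributes at most $1/\rho$.

The total is at most $q_c$, a contradiction.

Let $s$ be advantaged. Then $c$ admits every advantaged member of $Y_c$. Since $|Y_c|>q_c$, it rejects a disadvantaged student $d\in Y_c$. By (S1), $t_s<t_d$, and advantaged students hold only general seats. Since $\lambda(d)\le y_c<\lambda(s)$, property (P2) forces $y_c<t^*$. This contradicts (5). ∎

*Proof of Corollary 3.2.* School $c$ admits $s$ under $\rho$ and rejects her under $\rho'$. This gives the outer inequalities. The middle one follows from the definition of $\lambda$.

In a large market, take $\varepsilon=\sqrt{\log N/N}$. The failure probabilities tend to zero. Since $\lambda_\rho$ is uniform, the number of students in the intervals $((1-\varepsilon)\tau_c,(1+\varepsilon)\tau_c]$ is binomial with mean $O(\varepsilon N)$. ∎

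*Proof of Proposition 3.3.* Each expectation (1) changes by a factor of at most $\kappa$. Replace $x$ by $x/\kappa$. The bounds on the means in (2) and (3) then remain valid, and so does the proof of Theorem 3.1(a). Replace $y$ by $\kappa y$ in the proof of Proposition 2.1. When $\kappa y_c\le1$, the demand set has mean at least $(1+\varepsilon)q_c$, so the bound on admissions remains valid. Hence $x_c/\kappa<\lambda(s)\le t_s\le\kappa y_c$. ∎

### A.3 From Section 4: the threshold

*Proof of Theorem 4.3.* Write $T_N$ for the depth of the current market. For fixed $\varepsilon$, the events of Proposition 2.1 and Theorem 3.1, including (2)–(5), hold w.h.p. We apply Theorem 3.1 to MR.

(a) Choose $\varepsilon$ so that eventually $(1+\varepsilon)T_N<1$ and $G((1+\varepsilon)T_N)\le(1-\varepsilon)\rho T_N$. Since $G(t)/t$ is nondecreasing, every school satisfies
$$G(y_c)\le\rho x_c,\qquad\text{and hence }y_c\le t^*. \tag{6}$$

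Suppose $c$ admits more than $\rho q_c$ disadvantaged students under MR. The worst of them, $d$, holds a general seat. By (3) and Lemma A.1(a), $\lambda(d)>x_c$, so $G(t_d)>\rho x_c$. By (5) and Lemma A.1(b), $c$ rejects an advantaged student $s\in Y_c$. Then $t_d<t_s\le\lambda(s)\le y_c$, which contradicts (6). So the market is highly competitive, and JSA dominates MR by [9, Theorem 4.2].

If BASE assigns a disadvantaged student $s$ to $c$, then $t_s\le y_c$. By (6), $\lambda(s)\le x_c$, so $c$ does not reject her under MR.

(b) Choose $\varepsilon$ so that eventually $(1+\varepsilon)T_N<1$ and $(1+\varepsilon)\rho T_N\le G((1-\varepsilon)T_N)$. Index the disadvantaged students by $z=G(t)/\rho$, which has density $\rho$ on $[0,1]$. The size of $Z_c=\mathrm{Dem}_c(z,y)$ has mean $(1+\varepsilon)\rho q_c$. Hence w.h.p. $|Z_c|>\rho q_c$ for all $c$.

Suppose the market is highly competitive. A pair $(s,c)$ as in Lemma A.1(b) would force $c$ to admit all of $Z_c$, by (S1). So there is no such pair, and $Z_c\subseteq A_c$ for all $c$. A school with $\tau_c=T_N$ must therefore reject some $s\in Z_c$. But $G(t_s)\le\rho y_c\le G(x_c)$, so $\lambda(s)\le t_s\le x_c$. This contradicts Theorem 3.1(a). ∎

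### A.4 From Section 4: markets in which reserves backfire

A *type* is the set of students with a given list. Suppose this list has probability $w$. By the Glivenko–Cantelli theorem, the numbers of all, disadvantaged, and advantaged students of this type with position at most $t$ are
$$wN(t+o(1)),\qquad wN(G(t)+o(1)),\qquad wN(H(t)+o(1)),$$
uniformly in $t$ and w.h.p. We use these estimates without further comment.

Fix a type and consecutive schools $c_1,\dots,c_i$ on its list. The *pivot* $d$ is the worst disadvantaged student of this type who holds a general seat at one of these schools. Let $c_h$ be her school. If there is no pivot, set $h=t_d=0$. In that case all disadvantaged students of the type at $c_1,\dots,c_i$ hold reserved seats.

**Lemma A.3.** *Suppose the pivot exists. Every student of the type who is better than $d$ is assigned to $c_h$ or to an earlier school on the list. Every disadvantaged student of the type who is worse than $d$, and is assigned to $c_i$ or an earlier school, holds a reserved seat at one of $c_h,\dots,c_i$.*

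*Proof.* By (S1), $c_h$ rejects nobody better than $d$. All schools before $c_h$ reject $d$, so they admit no worse disadvantaged student. By the choice of $d$, no worse disadvantaged student of the type holds a general seat at $c_h,\dots,c_i$. ∎

Consider a pattern of length $K$, and let $\theta\in(0,1)$ be a multiple of $1/K$. Let $g(\theta)$ be the fraction of all seats that are general and come after the first $\theta$ fraction of the seats. The pattern is front-loaded exactly when $g(\theta)\ge(1-\rho)(1-\theta)$ for all such $\theta$.

**Proposition A.4.** *Suppose that, for some $\theta$ and all sufficiently small $a>0$,*
$$\eta(a):=\min\{H(a),(1-\rho)a\}-H(\theta a)-g(\theta)\,a>0. \tag{7}$$
*Then Theorem 4.4 holds with this pattern in place of JSA.*

*Proof.* **The market.** Choose a rational $\beta$ with $0<\beta<\min\{\gamma/4,1/2\}$. Choose rationals
$$t^*<t_0<b<b'<T'<T,\qquad t_0<t^*+\gamma/4 .$$
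If $\alpha$ is not constant on $(t^*,T)$, choose them so that $\alpha(b')<\alpha(T')$. Next choose a rational $a>0$ such that $\eta=\eta(a)>0$ and
$$\frac a\beta<\min\Big\{\frac{G(t_0)-\rho t_0}2,\;b'-b,\;T-T',\;G(1),\;H(1)\Big\}. \tag{8}$$
In particular, $a<t_0$. Put $\delta=\beta\eta/4$. Finally, take a rational $\sigma>0$ such that $\ell=a/\sigma$, $L=T/\sigma$ and $L'=(b-a)/\sigma$ are integers. We take $\sigma$ small in terms of all earlier constants.

The schools are:

- $c_1,\dots,c_L$, each with quota $(1-\beta)\sigma N$;
- $e_0$, with quota $\beta aN$;
- $e_1,\dots,e_{L'}$, each with quota $\beta\sigma N$.

Type 1 has probability $1-\beta$ and list $(c_1,\dots,c_L)$. Type 2 has probability $\beta$ and list $(e_0,c_1,\dots,c_\ell,e_1,\dots,e_{L'})$. The cutoffs are $\tau_{c_i}=i\sigma$ and $\tau_{e_i}=a+i\sigma$, so the depth is $T$.

Run the mechanism with the given pattern. Let $\Delta$ be the number of type 2 students assigned to $c_1,\dots,c_\ell$, and write
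$$\Delta_1=\frac{\Delta}{(1-\beta)N},\qquad \Delta_2=\frac{\Delta}{\beta N}.$$
The quotas give $\Delta_1\le a$ and $a+\Delta_2\le a/\beta$.

**Step 1: $\Delta_1\ge\delta$.** The applicants to $e_0$ are the type 2 students. Since $G(1)>a$, some disadvantaged applicant is rejected, so advantaged students hold only general seats there. A general seat within the first $\theta$ fraction of the seats holds one of the best $\theta\beta aN$ applicants. Hence $e_0$ admits at most $\beta N(H(\theta a)+g(\theta)a+o(1))$ advantaged students.

The schools $e_0,c_1,\dots,c_\ell$ have $aN<\beta H(1)N$ seats in total. So some advantaged type 2 student is rejected by all of them. Let $s$ be the best such student. Counting the advantaged type 2 students who are better than $s$ gives
$$H(t_s)\le H(\theta a)+g(\theta)a+\Delta_2+o(1). \tag{9}$$

Now take the pivot $d$ of type 1 at $c_1,\dots,c_\ell$, and let $v=h\sigma$. By (S1), $t_d<t_s$, and $c_1,\dots,c_{h-1}$ are full of students better than $d$. At most $\Delta$ of these students have type 2. Hence
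$$t_d\ge v-\sigma-\Delta_1-o(1).$$
The general seats of $c_{h+1},\dots,c_\ell$ hold students better than $s$. Those of type 1 are worse than $d$ and advantaged, by Lemma A.3. Hence
$$H(t_s)-H(t_d)\ge(1-\rho)(a-v)-\Delta_1-o(1).$$
Both inequalities also hold if there is no pivot. Together they give
$$H(t_s)\ge H(v)+(1-\rho)(a-v)-\sigma-2\Delta_1-o(1).$$

The function $H(v)+(1-\rho)(a-v)$ is concave on $[0,a]$, so it is at least $\min\{H(a),(1-\rho)a\}$. Comparing with (9),
$$2\Delta_1/\beta\ \ge\ 2\Delta_1+\Delta_2\ \ge\ \eta-\sigma-o(1).$$
For $\sigma<\eta/2$, this proves the claim.

**Step 2: type 1 students move down.** For $u=i\sigma\in[t_0,T]$, let $(1-\beta)N\,m(u)$ be the number of disadvantaged type 1 students at $c_1,\dots,c_i$. Take their pivot $d$ at these schools, and let $v=h\sigma$. By Lemma A.3,
$$m(u)\le G(t_d)+\rho(u-v+\sigma)+o(1).$$

If $v<a$, then $t_d\le a+o(1)$, so $m(u)\le a+\rho u+\sigma+o(1)$.

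If $v\ge a$, the schools $c_1,\dots,c_h$ hold $\Delta$ type 2 students and all type 1 students better than $d$. So $t_d\le v-\Delta_1+o(1)$. The function $G(v-\Delta_1)+\rho(u-v)$ is convex in $v\in[a,u]$. It is therefore at most $\max\{a+\rho u,\,G(u-\Delta_1)\}$.

The function $G(u)-\rho u$ increases beyond $t^*$. So (8) gives $G(u-\Delta_1)\ge G(u)-a\ge a+\rho u$. In both cases, then,
$$m(u)\le G(u-\Delta_1)+\sigma+o(1). \tag{10}$$

Consider a disadvantaged type 1 student at position $t\in[t_0,T-\sigma]$. Let $i$ be the least integer with $i\sigma\ge t+\sigma$. Apply Proposition 2.1 and Theorem 3.1 with $\varepsilon=\sigma$. Both BASE and MR assign her to $c_i$ or to a school she prefers.

Suppose the pattern did so too. By (S1), it would do the same for every better disadvantaged type 1 student. Then (10) and Step 1 would give
$$G(t)\le G(t-\delta)+3\sigma+o(1)\le G(t)-G(\delta)+3\sigma+o(1).$$
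The last step uses convexity and $G(0)=0$. For $4\sigma<G(\delta)$ this is impossible, so she is strictly worse off.

The students in $[t^*,T]$ not covered by this argument have type 2, or have positions in $[t^*,t_0]\cup[T-\sigma,T]$. For $\sigma<\gamma/4$ there are at most $\gamma N$ of them. This proves (a).

**Step 3: the total falls.** Let $\beta Nm'$ be the number of disadvantaged type 2 students admitted anywhere. Take their pivot $d$ at $e_1,\dots,e_{L'}$, and let $v=h\sigma\in[0,b-a]$.

If there is no pivot, then $m'\le a+\Delta_2+\rho(b-a)$. Otherwise Lemma A.3 gives $t_d\le a+\Delta_2+v+o(1)$, and
$$m'\le G(a+\Delta_2+v)+\rho(b-a-v+\sigma)+o(1).$$
By convexity in $v$, in both cases
$$m'\le\max\{a/\beta+\rho b,\;G(b+\Delta_2)\}+\sigma+o(1).$$
By (8), the maximum equals $G(b+\Delta_2)$.

Also by (8), $T-\Delta_1>T'$ and $b+\Delta_2<b'$. Hence
$$G(T-\Delta_1)\le G(T)-\alpha(T')\Delta_1,\qquad G(b+\Delta_2)\le G(b)+\alpha(b')\Delta_2 .$$
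Combine these bounds with (10) at $u=T$. The number of disadvantaged students admitted under the pattern is at most
$$N\big[(1-\beta)G(T)+\beta G(b)\big]-\Delta\big(\alpha(T')-\alpha(b')\big)+(\sigma+o(1))N .$$
By Proposition 2.1 and Theorem 3.1, BASE and MR each admit at least $N[(1-\beta)G(T)+\beta G(b)]-o(N)$ of them. Since $\Delta\ge(1-\beta)\delta N$, part (b) follows for small $\sigma$. ∎

*Proof of Theorem 4.4.* For JSA take $\theta=1-\rho$, so that $g(\theta)=0$. Since $0<\alpha<1$ on $(0,1)$, the value $H((1-\rho)a)$ is smaller than both $H(a)$ and $(1-\rho)a$. Hence (7) holds, and Proposition A.4 applies. ∎

*Proof of Theorem 4.2.* Front-loaded patterns are safe by Corollary 3.2.

For any other pattern, choose $\theta$ with $g(\theta)<(1-\rho)(1-\theta)$. Let $\bar\alpha=1-g(\theta)/(1-\theta)$, so that $\rho<\bar\alpha\le1$. Take $\alpha$ strictly increasing with values in $(\rho,\bar\alpha)$. Then $t^*=0$ and $H(a)<(1-\rho)a$. Moreover,
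$$H(a)-H(\theta a)>(1-\bar\alpha)(1-\theta)a=g(\theta)a .$$
So (7) holds. Apply Proposition A.4 with $T=1/2$, and with $\gamma\rho/8$ in place of $\gamma$. This gives (b).

In that market, BASE admits at least $\rho N/4$ disadvantaged students. All but $o(N)$ of them have positions in $[0,T]$. At most $\gamma\rho N/8+o(N)$ of them fail to be strictly worse off, which gives (a). ∎

*Proof of Theorem 4.5.* (a) First index all students by $t_s/(1-\rho)$. By (1), the demand set of $c$ at $x$ has mean size at most $(1-\varepsilon)(1-\rho)q_c$. W.h.p. its size is below $(1-\rho)q_c$. By (S1), a rejection as in Lemma A.1(a) would put all holders of general seats in this set. So no student with $t_s/(1-\rho)\le x_c$ is rejected by $c$.

Next index the disadvantaged students by $G(t_s)/\rho$. W.h.p. the demand set has size below $\rho q_c$. The same argument, applied to the reserved seats, shows that $c$ rejects no disadvantaged student with $G(t_s)/\rho\le x_c$.

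(b) Define
$$M_0=\max\{\rho T,\,G((1-\rho)T)\},\qquad M_1=\max\{(1+\varepsilon)\rho T,\,G((1+\varepsilon)(1-\rho)T)\}.$$
Then $M_1>M_0$, and $\zeta(s)\ge(1+\varepsilon)T$ implies $G(t_s)\ge M_1$. Choose an integer $L\ge2$ such that $\sigma=T/L$ satisfies $3\sigma<M_1-M_0$. Let $\beta>0$ be a small rational.

Type 0 has probability $\beta$ and list $(c_1,\dots,c_L)$. For $i=1,\dots,L$, type $i$ has probability $(1-\beta)/L$ and list $(e_i,c_i)$. School $c_i$ has quota $\beta\sigma N$, and $e_i$ has quota $i\sigma(1-\beta)N/L$. Then $\tau_{c_i}=\tau_{e_i}=i\sigma$. In particular, $\tau_{c_L}=T$.

Under JSA, the general seats of $e_i$ go to the type $i$ students with positions up to $(1-\rho)i\sigma+o(1)$. Enough disadvantaged applicants remain to fill its reserved seats, because by convexity
$$G(1)-G((1-\rho)i\sigma)\ge G(1)\big(1-(1-\rho)i\sigma\big)>\rho/2\ge\rho i\sigma .$$
So all advantaged type $i$ students with positions between $(1-\rho)i\sigma+\sigma/2$ and $(1-\rho)i\sigma+\sigma$ apply to $c_i$. For small $\beta$ they outnumber its seats, for every $i$. By (S1), every general seat of $c_i$ holds a student with position at most $(1-\rho)i\sigma+\sigma$.

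Let $\beta Nm$ be the number of disadvantaged type 0 students admitted. Take their pivot at $c_1,\dots,c_L$, and let $v=h\sigma$. By Lemma A.3 and convexity in $v\in[0,T]$,
$$m\le G((1-\rho)v+\sigma)+\rho(T-v+\sigma)+o(1)\le M_0+2\sigma+o(1).$$
If a disadvantaged type 0 student $s$ is admitted, then by (S1) so are all better ones. Hence $G(t_s)\le m+o(1)<M_1$, and therefore $\zeta(s)<(1+\varepsilon)T$. ∎
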